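\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tpsi}{\widetilde\psi}

\title{A graded penalty removes cycle-skipping from wavefield reconstruction inversion of smooth non-trapping media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The penalty method for PDE-constrained inverse problems, also known as wavefield reconstruction inversion, was proposed as a remedy for spurious local minima. With a constant penalty parameter it can fail. We prove that it succeeds when the parameter decays exponentially with depth. We consider the 3D Helmholtz equation at one sufficiently high frequency $\omega$, with plane waves incident from all sides and Cauchy data on an enclosing sphere. The models range over a convex set of media that are uniformly Gevrey-smooth of order $\sigma>1$, satisfy the Herglotz non-trapping condition and are known near the centre and the surface. No smallness of the contrast is assumed. For a decay rate $C(\log\omega)^\sigma$ and exact data, every stationary point lies within $\exp(-\omega^{c})$ of the true medium. The alternating penalty algorithm reaches this accuracy from every initial model in the set in polynomially many iterations. Noise is amplified by at most $\exp(C(\log\omega)^\sigma)$. The exponent $\sigma$ is sharp: at the rate $(\log\omega)^{\sigma-\varepsilon}$, and for small penalty parameters, a cycle-skipped local minimum exists on a segment of such media.
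\end{abstract}

\section{Introduction}
In waveform inversion one recovers the squared slowness $m$ of a medium from waves recorded at its surface. At a fixed frequency $\omega$ this leads to the constrained problem
\begin{equation}\label{eq:constr}
\min_{m,u}\ \tfrac12\|Pu-d\|^2\quad\text{s.t.}\quad A(m)u=0\ \text{ in }\Omega,\qquad A(m)=\Delta+\omega^2m .
\end{equation}
Here $\Omega$ is the unit ball of $\R^3$, $u=(u_1,\dots,u_K)$ collects the wavefields of $K$ experiments, $P$ takes Cauchy data on $\partial\Omega$ and $d$ holds the observations. The sources lie outside $\Omega$.

\subsection{Reduced and penalty methods}
Eliminating $u$ by solving the PDE gives a misfit that oscillates in $m$. A model error of order $1/\omega$ can shift an arrival by a full period, and descent methods may then stop at a wrong model. This is called \emph{cycle-skipping}.

Van Leeuwen and Herrmann \cite{vLH13,vLH16} replaced the constraint by the penalty $\frac\lambda2\|A(m)u\|^2$ and eliminated $u$ by linear least squares. They conjectured, with numerical support, that the resulting problem is less non-linear. They also asked for a characterization of its robustness to the initial guess \cite[\S1.3, \S7]{vLH16}. Symes \cite{Symes} later gave a 1D example in which the method cycle-skips however small $\lambda$ is. So the question is whether any choice of penalty on the PDE residual delivers the robustness that was hoped for.

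\subsection{Motivation}
We let the penalty parameter depend on depth:
\begin{equation}\label{eq:pen}
\PP(m,u)=\tfrac12\|Pu-d\|^2+\tfrac\lambda2\|e^{s\psi}A(m)u\|^2,\qquad \psi(x)=\tfrac12(|x|^2-1).
\end{equation}
We call $s\ge0$ the \emph{grading}. The original method has $s=0$.

The idea is as follows. With this weight, a model error $h$ is felt mainly where $e^{s\psi}|h|$ peaks. A smooth function that vanishes near the surface cannot become large quickly, so the peak lies where $h$ is still tiny. For Gevrey order $\sigma$, the size of $h$ there is $\exp(-cs^{1/\sigma})$. Once this is below a high power of the wavelength, the part of the error that dominates the objective scatters linearly, whatever the error is further down. This suggests a threshold at $s\approx(\log\omega)^\sigma$.

\subsection{Contributions and outline}
We prove that this is the threshold. The setting is that of high frequency, full-aperture data and a convex set of Gevrey media that satisfy the Herglotz condition and are known near the centre and the surface. The set may be infinite-dimensional, its diameter need not shrink with $\omega$, and caustics are allowed.

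For $s=C(\log\omega)^\sigma$, Theorem~\ref{thm:main} shows that the objective decreases towards the true model from every point at which it exceeds a floor. The floor is set by the noise and by a term $\exp(-\omega^{c})$. The alternating algorithm of \cite{vLH13} reaches this floor in polynomially many iterations. For exact data and a fixed finite-dimensional model set, the true model is the only stationary point. For $s\le(\log\omega)^{\sigma-\varepsilon}$, small $\lambda$ and a suitable geometry, Theorem~\ref{thm:sharp} gives a segment of admissible models with a cycle-skipped local minimum.

Section~\ref{sec:earlier} reviews related methods. The convergence theorem is proved in section~\ref{sec:method}, and its algorithmic consequences are collected in section~\ref{sec:alg}. Section~\ref{sec:case} contains the counterexample. Limitations are discussed in section~\ref{sec:disc}, and section~\ref{sec:concl} concludes.

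\section{Weighted penalty and convexification methods}\label{sec:earlier}
The penalty objective is a data misfit with a model-dependent weight \cite{Symes,vLY}. Van Leeuwen and Yang \cite{vLY} show that it can become quadratic as $\lambda\to0$ when the states are confined to the span of the representers of the measurements. Spatial weights that focus the residual at the source are used in \cite{HNS,Rizzuti}. For a related source extension, absence of cycle-skipping is proved in \cite{SCM} for a single trace and a homogeneous medium. We know of no published result that excludes spurious stationary points of the penalty objective for boundary data and heterogeneous media in several dimensions.

The use of a Carleman weight in a least-squares functional comes from Klibanov's convexification method \cite{KI}; see also \cite{BBE} for the recovery of a potential in the time domain. For the 3D Helmholtz equation, \cite{KK} convexifies an equation for the frequency derivative of $\log u$. That work uses an interval of frequencies, assumes regular rays and truncates a high-frequency expansion. In contrast, (\ref{eq:pen}) keeps the exact equation and the original unknowns.

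At one high frequency, beams reduce the inverse problem to a ray transform \cite{MSS}. Wang and Liao \cite{WL} combine this reduction with the theorem of Uhlmann and Vasy \cite{UV}. They obtain stability under the non-trapping condition used here, for media whose data already differ by less than a multiple of $1/\omega$. We must also treat models that do not fit the data. We use the same kind of reduction, together with Vasy's exponentially weighted estimate for the ray transform \cite{Vasy}.

\section{A graded penalty method}\label{sec:method}
Fix $\sigma>1$, $B\ge2$, $0<c_0\le1$ and $0<r_0<r_1<1$. We call a set $\M$ of real smooth functions on $\R^3$ \emph{admissible} if it is convex and closed under uniform convergence, its elements coincide on $|x|\le r_0$, and each of them satisfies
\begin{equation}\label{eq:class}
m=1\ \text{ for }|x|\ge r_1,\qquad |\partial_\theta^jm|\le B^{j+1}(j!)^\sigma,\qquad 2m+x\cdot\nabla m\ge c_0
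\end{equation}
for all $j\ge0$ and all unit vectors $\theta$. The last inequality is the Herglotz condition. It is linear in $m$ and implies $m\ge c_0/2$. Admissible sets are compact in the uniform norm. Differences of their elements are supported in the shell $D=\{r_0\le|x|\le r_1\}$. An object that lies in the shell to one side of the origin need not have any known part.

Let $m^*\in\M$ be the true medium. Let $u_k^*$ be the total field in $\R^3$ for the incident wave $e^{i\omega\theta_k\cdot x}$, with outgoing scattered part. We assume that $K\le\omega^3$ and that the $\theta_k$ are the nodes of a quadrature rule on the sphere, with positive weights $w_k$, that is exact up to degree $2\omega$. Product Gauss rules achieve this with $K=O(\omega^2)$. We take
\[
Pu=(u,\partial_\nu u)|_{\partial\Omega}\in H^{3/2}(\partial\Omega)\times H^{1/2}(\partial\Omega),\qquad \eta=\|d-Pu^*\| .
\]
Other unmarked norms are those of $L^2(\Omega)$. Norms of $K$-tuples are summed in squares.

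The reconstructed state and the reduced penalty objective are
\[
u(m)=\operatorname*{arg\,min}_{u\in H^2(\Omega)^K}\PP(m,u),\qquad \phi(m)=\PP(m,u(m)).
\]
By Lemma~\ref{lem:state}(a) below and elliptic regularity, the quadratic part of $\PP(m,\cdot)$ is coercive on $H^2$. Hence $u(m)$ is unique and depends smoothly on $m$, and
\begin{equation}\label{eq:grad}
\phi'(m)h=\lambda\omega^2\re\langle e^{s\psi}A(m)u(m),\,e^{s\psi}h\,u(m)\rangle .
\end{equation}
We call $m\in\M$ \emph{stationary} if $\phi'(m)(m'-m)\ge0$ for all $m'\in\M$. Every local minimizer is stationary. Algorithm~\ref{alg} is the alternating scheme of \cite{vLH13} applied to (\ref{eq:pen}). Both of its steps are convex quadratic problems.

\begin{algorithm}[h]
\caption{Wavefield reconstruction inversion with a graded penalty}\label{alg}
\begin{algorithmic}
\REQUIRE any $m^0\in\M$, penalty parameter $\lambda$, grading $s$
\FOR{$j=0,1,2,\dots$}
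\STATE $u^j=u(m^j)$
\STATE $m^{j+1}\in\operatorname{arg\,min}_{m\in\M}\|e^{s\psi}A(m)u^j\|^2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Fix $n_0\ge1$, which will bound the range of $\lambda$. In this section, $C$ and $c$ denote positive constants that depend only on $m^*,\sigma,B,c_0,r_0,r_1,n_0$. The frequency is always larger than a constant $\omega_0$ of the same kind. We write $a\preceq b$ for $a\le\omega^Cb$, and we set
\[
\delta=\frac1{16\sigma},\qquad \Lambda=\omega^{1/15},\qquad \mu=\exp(-\omega^\delta).
\]

\subsection{The reconstructed state}
Parts (a) and (b) of the first lemma are Carleman estimates of a familiar type. Part (c) is specific to the penalty method. It controls a least-squares solution with a weight that decays only half as fast as the one that defines it.

\begin{lemma}\label{lem:state}
Let $m\in\M$, $A=A(m)$, $1\le\tau\le\omega^{1/2}$ and $0\le s\le\omega^{1/2}$.
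\begin{enumerate}
\item[(a)] Every $z\in H^2(\Omega)$ satisfies $\|e^{\tau\psi}z\|\le C\omega^{-1}\|e^{\tau\psi}Az\|+C\omega\|Pz\|$.
\item[(b)] For $f\in L^2(2\Omega)$ there is a solution of $Aq=f$ in the ball $2\Omega$ with
\[\|e^{-\tau\psi}q\|_{L^2(2\Omega)}\le C\omega^{-1}\|e^{-\tau\psi}f\|_{L^2(2\Omega)}.\]
\item[(c)] If $z$ minimizes $\|e^{s\psi}(Az+f)\|$ among the $H^2$ functions with the same Cauchy data, then
\[\|e^{s\psi/2}z\|\le C\omega^{-1}\|e^{s\psi/2}f\|+C\omega\|Pz\|.\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $T=-2x\cdot\nabla-3$, so that $A_\tau:=e^{\tau\psi}Ae^{-\tau\psi}=A+\tau T+\tau^2|x|^2$. Let $w\in H^2_0$ on $\Omega$ or on $2\Omega$, with norms taken over that ball. Integration by parts gives the Rellich identity
\[
\re\langle Aw,Tw\rangle=2\|\nabla w\|^2+\omega^2\!\int(x\cdot\nabla m)|w|^2=\omega^2\!\int(2m+x\cdot\nabla m)|w|^2-2\langle Aw,w\rangle .
\]
Hence, for $\tau'\in\{\tau,3\tau\}$,
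\[
\re\langle(A+\tau T)w,(A+\tau'T)w\rangle\ge\|Aw\|^2+\tau^2\|Tw\|^2+2c_0\tau\omega^2\|w\|^2-8\tau\|Aw\|\|w\| .
\]
Let $[w]^2=\|Aw\|^2+\tau^2\|Tw\|^2+\tau\omega^2\|w\|^2$. Then $\tau^2\|w\|\le\omega^{-1/4}[w]$. So the last term above, and the contributions of $\tau^2|x|^2$ and $\tau'^2|x|^2$, are $O(\omega^{-1/4})[w]^2$. We obtain
\begin{equation}\label{eq:coercive}
\re\langle A_\tau w,A_{\tau'}w\rangle\ge c[w]^2,\qquad \|A_{\tau'}w\|\le C[w].
\end{equation}
Taking $\tau'=\tau$ gives $\omega\|e^{\tau\psi}z\|\le C\|e^{\tau\psi}Az\|$ for $z\in H^2_0$. Since $A$ is symmetric, (b) follows by the Hahn--Banach theorem.

Any $z\in H^2(\Omega)$ differs from an element of $H^2_0(\Omega)$ by a function $z_1$ with $\|z_1\|_{H^2}\le C\|Pz\|$, and so $\|Az_1\|\le C\omega^2\|Pz\|$. As $\psi\le0$ in $\Omega$, this proves (a). After replacing $f$ by $f+Az_1$, it also reduces (c) to the case $Pz=0$.

In that case, minimality gives $\|e^{s\psi}Az\|\le2\|e^{s\psi}f\|$. For $s\le2$, (c) then follows from (a) with $\tau=1$. For $s>2$, put $\tau=s/2$ and $w=e^{\tau\psi}z$. Testing the normal equations with $e^{-s\psi}z\in H^2_0$ gives
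\[
0=\langle e^{s\psi}(Az+f),\,e^{s\psi}A(e^{-s\psi}z)\rangle=\langle A_\tau w+e^{\tau\psi}f,\,A_{3\tau}w\rangle .
\]
By (\ref{eq:coercive}), $\omega\|w\|\le[w]\le C\|e^{\tau\psi}f\|$.
\end{proof}

\subsection{The weighted model error}
For $m\in\M$ we write
\[
h=m-m^*,\qquad H=e^{s\psi}h,\qquad N=\|H\|_\infty,\qquad N'=\|e^{s\psi/2}h\|_\infty .
\]
The next lemma says that, in the weighted norm, $h^2$ is much smaller than $h$, even if $h$ is large.

\begin{lemma}\label{lem:error}
Let $1\le s\le\omega^\delta$.
\begin{enumerate}
\item[(a)] With $\epsilon_s=C\exp(-cs^{1/\sigma})$ we have $N\le N'\le\epsilon_s$ and $N'^2\le\epsilon_sN$.
\item[(b)] Either $\|\nabla H\|_\infty\le\Lambda N$ or $N\le\mu$. If $\M$ is a fixed finite-dimensional set, the first alternative holds for all $\omega\ge\omega_0(\M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $h\ne0$.

(a) Let $x\in D$ maximize $e^{s\psi/2}|h|$, and put $a=|h(x)|$. Then $N\le N'\le a$ and $N'^2=e^{s\psi(x)}a^2\le aN$. It remains to bound $a$.

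Let $f(t)=h(x+tx/|x|)$. By maximality, $|f(t)|\le ae^{-r_0st/2}$ for $t\ge0$. Put $b=8/(r_0s)$, fix $j\ge1$, and interpolate $f$ at the nodes $(j+i)b$, $1\le i\le j$. At these nodes $|f|\le ae^{-4j}$. The absolute values at $0$ of the Lagrange basis polynomials sum to at most
\[
\sum_{i=1}^j\frac{(2j)^{j-1}}{(i-1)!\,(j-i)!}=\frac{(4j)^{j-1}}{(j-1)!}\le(4e)^j .
\]
The interpolation error at $0$ is at most $(2jb)^j\|f^{(j)}\|_\infty/j!\le(2eb)^j\|f^{(j)}\|_\infty$. Since $4e^{-3}<\frac12$, the bounds (\ref{eq:class}) give $a\le4B(2ebBj^\sigma)^j$. The choice $j=\lfloor(2e^2bB)^{-1/\sigma}\rfloor$ yields $a\le4Be^{-j}$, which is also true if $j=0$. Thus $a\le\epsilon_s$.

(b) Cauchy's estimate on a disc of radius $1$ gives $|\partial_\theta^ie^{s\psi}|\le i!\,e^{2s}$ in $\Omega$. By Leibniz' rule, $|\partial_\theta^jH|\le2Be^{2s}(2B)^j(j!)^\sigma$. We apply Kolmogorov's inequality $\|f'\|_\infty\le2\|f\|_\infty^{1-1/j}\|f^{(j)}\|_\infty^{1/j}$ \cite{Kol} along lines. If $\|\nabla H\|_\infty>\Lambda N$, it gives $N\le2Be^{2s}(4Bj^\sigma/\Lambda)^j$. With $j=\lfloor(\Lambda/4eB)^{1/\sigma}\rfloor$ this becomes
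\[
N\le C\exp(2s-c\Lambda^{1/\sigma})\le\mu .
\]
In the finite-dimensional case, $h/\|h\|_\infty$ obeys the same derivative bounds up to a factor that depends on $\M$. Its weighted norm is at least $e^{-s/2}$, which contradicts the first inequality of the last display for large $\omega$. So the first alternative holds for $h/\|h\|_\infty$, and hence for $h$.
\end{proof}

\subsection{The linearized problem}
We first check that the experiments generate every wave that we need. Write $\Omega_1=\{|x|<r_1\}$.

\begin{lemma}\label{lem:sources}
We have $\|u^*\|\preceq1$. If $U\in L^2(2\Omega)$ has norm $1$ and $A(m^*)U=0$ in $2\Omega$, there is $\alpha\in\mathbb{C}^K$ with $|\alpha|\preceq1$ and $\|U-\sum_k\alpha_ku_k^*\|_{L^2(\Omega_1)}\le e^{-c\omega}$.
\end{lemma}

\begin{proof}
Under (\ref{eq:class}), the outgoing solution of $A(m^*)q=f$, with $f$ supported in $\Omega$, satisfies $\|q\|\le C\omega^{-1}\|f\|$ \cite{GPS}. So the field scattered from an incident field $U^i$ has norm at most $C\omega\|U^i\|_{L^2(\Omega_1)}$. This gives the first claim.

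The function $U$ is the total field for
\[
U^i=U-\frac{e^{i\omega|\cdot|}}{4\pi|\cdot|}*\big(\omega^2(m^*-1)U\big).
\]
This incident field solves the free equation in $2\Omega$ and has norm at most $C\omega^2$ there. Expand it as $U^i=\sum a_{ln}j_l(\omega|x|)Y_{ln}(x/|x|)$. We use two standard properties of spherical Bessel functions, which follow from their uniform asymptotics \cite[\S\S10.19--10.20]{DLMF}:
\[
\int_0^2j_l(\omega r)^2r^2dr\ge c\,\omega^{-2}\quad(l\le\omega),\qquad
\int_0^{r_1}j_l(\omega r)^2r^2dr\le Ce^{-c\omega}\int_0^1j_l(\omega r)^2r^2dr\quad(l>\omega).
\]
Put $g=\sum_{l\le\omega}a_{ln}Y_{ln}/(4\pi i^l)$ and $\alpha_k=w_kg(\theta_k)$. By the first property and the exactness of the quadrature, $|\alpha|^2\le4\pi\|g\|^2_{L^2(S^2)}\preceq1$. By the Jacobi--Anger expansion and exactness, $U^i-\sum_k\alpha_ke^{i\omega\theta_k\cdot x}$ contains only degrees $l>\omega$. By the second property it is exponentially small on $\Omega_1$. The same is then true of its total field.
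\end{proof}

We use the following result on the geodesic ray transform.

\begin{theorem}[Vasy \cite{Vasy}]\label{thm:vasy}
Let $V\Subset V'$ be concentric closed balls in $\R^3$, with a smooth metric near $V'$ for which $V'$ is strictly convex and has no conjugate points. Let $\tpsi$ be smooth with $\nabla\tpsi\neq0$ on $V'$. Suppose that $(\tpsi\circ\gamma)'=0$ implies $(\tpsi\circ\gamma)''>0$ along unit-speed geodesics $\gamma$. Then, for all large $s$ and all smooth $f$ supported in $V$,
\[
\|e^{s\tpsi}f\|_{H^{-1}(\R^3)}\le Cs\,\sup_\gamma\ e^{s\tpsi(\gamma(0))}\Big|\int_\gamma f\Big| .
\]
The supremum is over the geodesics of $V'$ with $\gamma(0)\in V'$ and $|(\tpsi\circ\gamma)'(0)|\le Cs^{-1/2}$.
\end{theorem}

This is the estimate given by Theorem 1.1, Proposition 3.1 and the parametrix of Section 2 in \cite{Vasy}, with semiclassical parameter $1/s$. The operator (3.6) of that paper maps $e^{s\tpsi}f$ to an integral, over the stated directions, of $e^{s\tpsi(\gamma(0))}\int_\gamma f$. After multiplication by $s$ it is elliptic of order $-1$. Its left inverse is uniformly bounded from $L^2$ to a semiclassical $H^{-1}$ space, whose norm dominates the usual one.

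\begin{lemma}\label{lem:linear}
Let $(\log\omega)^\sigma\le s\le\omega^\delta$ and $\|\nabla H\|_\infty\le\Lambda N$. Then every $z\in H^2(\Omega)^K$ satisfies
\[
N\preceq Q:=\|e^{s\psi}(A(m^*)z+\omega^2hu^*)\|+\|Pz\| .
\]
\end{lemma}

\begin{proof}
Write $A=A(m^*)$ and assume $N>0$. Rays are the solutions of $\dot x=2\xi$, $\dot\xi=\nabla m^*$ with $|\xi|^2=m^*$. They are the geodesics of $m^*dx^2$, with length element $2m^*dt$. Along them, $\ddot\psi=2(2m^*+x\cdot\nabla m^*)\ge2c_0$.

\emph{Step 1: local geometry.} Given a ray $\gamma$, let $X(y,t)$ be the ray that starts at $\gamma(0)+y$, $y\perp\dot\gamma(0)$, in the direction of $\dot\gamma(0)$. Choose $t_0$ so small that, for all rays starting near $D$, $X$ is a diffeomorphism from $\{|y|,|t|\le t_0\}$ into $\Omega$, with uniform bounds.

Next choose $r<r_0/8$ so small that the following holds for every $a\in D$, decreasing $t_0$ first if necessary. The ball $V'$ of centre $a$ and radius $4r$ is strictly convex and has no conjugate points. For each ray starting in $V'$, the times $|t|\le t_0$ at which it lies in $V'$ form an interval inside $(-t_0/2,t_0/2)$.

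Cover $D$ by finitely many balls of radius $r/2$ with centres $a\in D$. For each centre, let $V$ be the ball of radius $3r$, and choose smooth functions $\zeta,\kappa$ with values in $[0,1]$ such that
\begin{itemize}
\item $\zeta=0$ for $|x-a|\le r$ and $\zeta=1$ for $|x-a|\ge2r$;
\item $\kappa=1$ for $|x-a|\le2r$ and $\operatorname{supp}\kappa\subset V$.
\end{itemize}
Put $\tpsi=\psi-\varepsilon_1\zeta$, with $\varepsilon_1>0$ so small that $\nabla\tpsi\ne0$ on $V'$ and $(\tpsi\circ\gamma)''\ge c_0$ along all rays. None of these choices depends on $\omega$, $s$ or $h$.

\emph{Step 2: a ray that sees the error.} Let $|H(x_1)|=N$, and take a centre $a$ with $|x_1-a|\le r/2$. On the ball of radius $1/(2\Lambda)$ about $x_1$ we have $\tpsi=\psi$, $\kappa=1$ and $|H|\ge N/2$. Let $f=\kappa h/(2m^*)$. Testing against a bump function on this ball gives $\|e^{s\tpsi}f\|_{H^{-1}}\ge c\Lambda^{-5/2}N$. Since $s\le\Lambda$, Theorem~\ref{thm:vasy} provides a ray with $\gamma(0)\in V'$, $|(\tpsi\circ\gamma)'(0)|\le Cs^{-1/2}$ and
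\begin{equation}\label{eq:ray}
\Big|\int_{-t_0}^{t_0}(\kappa\widetilde h)(\gamma(t))\,dt\Big|\ge c\Lambda^{-7/2}N .
\end{equation}
Here we have put
\[
\psi_0=\tpsi(\gamma(0))\le0,\qquad E=\psi-\psi_0\ge-\tfrac12,\qquad \widetilde h=e^{s\psi_0}h=e^{-sE}H .
\]
Let $\rho=\Lambda^{-5}\le1/s$. On the tube $\{X(y,t):|y|\le\rho,\ |t|\le t_0\}$, Taylor's formula gives
\begin{equation}\label{eq:height}
E-\varepsilon_1\zeta=\tpsi-\psi_0\ge\tfrac12c_0t^2-Cs^{-1/2}|t|-C\rho\ge\tfrac14c_0t^2-C/s .
\end{equation}
On the tube we therefore have $|\nabla(\kappa\widetilde h)|\le C\Lambda N$ and $|(1-\kappa)\widetilde h|\le Ce^{-\varepsilon_1s}N\le N/\omega$.

\emph{Step 3: a beam along the ray.} Let $S$ be the solution of $|\nabla S|^2=m^*$ that vanishes at $t=0$ and has the rays $X(y,\cdot)$ as characteristics. Then $2\nabla S\cdot\nabla=\partial_t$, and $J=|\det DX|$ satisfies $\partial_tJ=2J\Delta S$. Take a real bump function $\beta$ on the unit disc with $\int\beta^2=1$. Take a cutoff $\chi$ supported in $(-t_0,t_0)$ that equals $1$ for $|t|\le t_0/2$. Set
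\[
b=J^{-1/2}\rho^{-1}\beta(y/\rho),\qquad v=e^{i\omega S}b\,\chi(t),\qquad\text{so that}\qquad Av=e^{i\omega S}\big(i\omega b\chi'+\Delta(b\chi)\big).
\]
Since $|v|^2dx=\rho^{-2}\beta(y/\rho)^2\chi(t)^2dy\,dt$, step 2 gives
\begin{equation}\label{eq:beam}
\Big|\int\widetilde h|v|^2\Big|\ge(c\Lambda^{-7/2}-C\rho\Lambda-C/\omega)N\ge c\Lambda^{-7/2}N .
\end{equation}
Put $\tau=16\log\omega/(c_0t_0^2)$. For large $\omega$ we have $1\le\tau\le s/2$. By (\ref{eq:height}), for $\tau\le\tau'\le s$,
\begin{equation}\label{eq:quasi}
\|e^{-\tau'E}v\|\le C,\qquad \|e^{-\tau'E}Av\|\le C\rho^{-2}+C\omega e^{-c_0t_0^2\tau'/16}\le C\rho^{-2}.
\end{equation}

\emph{Step 4: synthesis of the beam.} By Lemma~\ref{lem:state}(b) there is $q$ with $Aq=Av$ and $\|e^{-\tau E}q\|_{L^2(2\Omega)}\le C\omega^{-1}\rho^{-2}$. On $2\Omega$ we have $e^{\pm\tau E}\preceq1$. So $v-q$ is an exact solution of norm $\preceq1$. Lemma~\ref{lem:sources} then gives $U=\sum_k\alpha_ku_k^*$ with $|\alpha|\preceq1$ and
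\begin{equation}\label{eq:synth}
\|e^{-\tau E}(U-v)\|_{L^2(D)}\le C\omega^{-1}\rho^{-2},\qquad \|e^{-\tau E}U\|_{L^2(D)}\le C .
\end{equation}

\emph{Step 5: testing the residual.} Put $Z=e^{s\psi_0}\sum_k\alpha_kz_k$ and $G=AZ+\omega^2\widetilde hU$. Then $\|e^{sE}G\|\preceq Q$. Lemma~\ref{lem:state}(a), with parameter $s-\tau$, and (\ref{eq:synth}) give
\[
\|e^{(s-\tau)E}Z\|\le C\omega^{-1}\|e^{(s-\tau)E}(G-\omega^2\widetilde hU)\|+C\omega e^{\tau\psi_0}|\alpha|\|Pz\|\le\omega^CQ+C\omega N .
\]
Since $v$ has compact support in $\Omega$,
\[
\omega^2\int\widetilde h|v|^2=\langle G,v\rangle-\langle Z,Av\rangle-\omega^2\langle\widetilde h(U-v),v\rangle .
\]
We bound the three terms by (\ref{eq:quasi}), with $\tau'=s$ for the first and $\tau'=s-\tau$ for the others. The first is $\preceq Q$. The second is at most $C\rho^{-2}(\omega^CQ+\omega N)$. By (\ref{eq:synth}), the third is at most $C\omega\rho^{-2}N$. With (\ref{eq:beam}) we find
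\[
c\,\omega^2\Lambda^{-7/2}N\le\omega^CQ+C\omega\Lambda^{10}N .
\]
As $\Lambda^{27/2}=\omega^{9/10}$, the last term can be absorbed on the left.
\end{proof}

\subsection{Global convergence}
The losses in the preceding lemmas are powers of $\omega$. The gain $\epsilon_s$ beats any given power once $s$ is a large multiple of $(\log\omega)^\sigma$.

\begin{theorem}\label{thm:main}
There are constants $C_0,C,\omega_0$, depending only on $m^*,\sigma,B,c_0,r_0,r_1,n_0$, with the following property. Let $\M\ni m^*$ be admissible, let the experiments be as above, and let
\[
\omega\ge\omega_0,\qquad \omega^{-n_0}\le\lambda\le\omega^{n_0},\qquad C_0(\log\omega)^\sigma\le s\le\omega^\delta .
\]
\begin{enumerate}
\item[(i)] Every $m\in\M$ satisfies $|m(x)-m^*(x)|\le\omega^Ce^{-s\psi(x)}\big(\sqrt{\phi(m)}+\eta+\mu\big)$ in $\Omega$.
\item[(ii)] If $m\in\M$ and $\phi(m)>13(\eta+\mu)^2$, then
\begin{equation}\label{eq:star}
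\phi'(m)(m-m^*)\ge\phi(m).
\end{equation}
Consequently, every stationary point satisfies $\|m-m^*\|_\infty\le\omega^Ce^{s/2}(\eta+\mu)$.
\item[(iii)] For every $m^0\in\M$, the iterates of Algorithm~\ref{alg} satisfy
\[
\phi(m^j)\le\max\big\{(1-\omega^{-C})^j\phi(m^0),\ 13(\eta+\mu)^2\big\}.
\]
\end{enumerate}
If $\M$ is a fixed finite-dimensional set and $\omega\ge\omega_0(\M)$, then $\mu$ may be replaced by $0$. For exact data, $m^*$ is then the only stationary point, and the iterates converge to it linearly.
\end{theorem}

\begin{proof}
Let $u=u(m)$, $z=u-u^*$, $F=e^{s\psi}A(m)u$ and $R=\sqrt{2\phi(m)}$. Since $A(m)u^*=\omega^2hu^*$,
\begin{equation}\label{eq:F}
F=e^{s\psi}(A(m)z+\omega^2hu^*)=e^{s\psi}(A(m^*)z+\omega^2hu^*)+\omega^2e^{s\psi}hz .
\end{equation}
Comparing $u$ with $u^*$ gives $R\preceq N+\eta$. We also have $\|Pz\|\le R+\eta$ and $\|F\|\preceq R$.

Each $z_k$ minimizes $\|e^{s\psi}(A(m)z_k+\omega^2hu_k^*)\|$ for its own Cauchy data. Lemma~\ref{lem:state}(c) therefore gives $\|e^{s\psi/2}z\|\preceq N'+\eta$. By Lemma~\ref{lem:error}(a), the non-linear term in (\ref{eq:F}) obeys
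\begin{equation}\label{eq:nonlinear}
\|e^{s\psi}hz\|\le N'\|e^{s\psi/2}z\|\preceq\epsilon_s(N+\eta).
\end{equation}
If the first alternative of Lemma~\ref{lem:error}(b) holds, then Lemma~\ref{lem:linear}, (\ref{eq:F}) and (\ref{eq:nonlinear}) give
\[
N\preceq R+\eta+\epsilon_s(N+\eta).
\]
The implied powers of $\omega$ do not depend on $C_0\ge1$, while $\epsilon_s\le C\omega^{-cC_0^{1/\sigma}}$. For large $C_0$ we can therefore absorb the term $\epsilon_sN$. Under the second alternative, $N\le\mu$. In both cases
\begin{equation}\label{eq:N}
N\preceq R+\eta+\mu ,
\end{equation}
which is (i).

Optimality of $u$ in the direction $z$ reads
\[
\re\langle Pu-d,Pz\rangle+\lambda\re\langle F,e^{s\psi}A(m)z\rangle=0 .
\]
We insert this and the first form of (\ref{eq:F}) into (\ref{eq:grad}), and find
\begin{align*}
\phi'(m)h&=R^2+\re\langle Pu-d,\,d-Pu^*\rangle+\lambda\omega^2\re\langle F,e^{s\psi}hz\rangle\\
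&\ge R\big(R-\eta-\sqrt\lambda\,\omega^2\|e^{s\psi}hz\|\big).
\end{align*}
By (\ref{eq:nonlinear}) and (\ref{eq:N}), after increasing $C_0$, we have $\sqrt\lambda\,\omega^2\|e^{s\psi}hz\|\le\frac14(R+\eta+\mu)$. If $\phi(m)>13(\eta+\mu)^2$, then $R>5(\eta+\mu)$, and so $\phi'(m)h\ge R^2/2$. This is (\ref{eq:star}). At a stationary point $\phi'(m)h\le0$, so $\phi(m)\le13(\eta+\mu)^2$. The bound in (ii) follows from (i), because $\psi\ge-\frac12$.

The values $\phi(m^j)$ do not increase. Suppose that $m=m^j$ has $\phi(m)>13(\eta+\mu)^2$. Then $\|e^{s\psi}hu\|\le N\|u^*\|+\|e^{s\psi}hz\|\preceq R$. For $0\le t\le1$ we have $m-th\in\M$, so
\[
\phi(m^{j+1})\le\PP(m-th,u)=\phi(m)-t\phi'(m)h+\tfrac12t^2\lambda\omega^4\|e^{s\psi}hu\|^2\le(1-t+\omega^Ct^2)\phi(m).
\]
Taking $t=\frac12\omega^{-C}$ proves (iii), with a larger $C$.

Finally, $\mu$ entered only through the second alternative of Lemma~\ref{lem:error}(b). That alternative is not needed in the finite-dimensional case.
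\end{proof}

For exact data, (\ref{eq:star}) is the differential form of star-convexity about $m^*$ \cite{NP}. It holds throughout $\M$, outside a neighbourhood of $m^*$ that is smaller than any power of the wavelength.

\section{Algorithm}\label{sec:alg}
\subsection{Solving for the state}
The grading multiplies the PDE rows of the augmented least-squares system of \cite{vLH16} by a fixed diagonal matrix. It does not change the sparsity pattern, and the experiments remain independent. Rays, beams and source combinations occur only in the proof.

\subsection{Choosing $\lambda$ and $s$}
Theorem~\ref{thm:main} allows $\lambda$ to be any fixed power of $\omega$, so no continuation in $\lambda$ is needed. The constant $C_0$ need not be known either. For any $\sigma'>\sigma$, the choice $s=(\log\omega)^{\sigma'}$ is covered at all sufficiently high frequencies.

\subsection{Complexity estimates}
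Take $s=C_0(\log\omega)^\sigma$. Since $\phi(m^0)\preceq(1+\eta)^2$ and $\log(1/\mu)=\omega^\delta$, parts (i) and (iii) give
\[
\|m^j-m^*\|_\infty\le\exp\big(C(\log\omega)^\sigma\big)\,\eta+\exp(-\tfrac12\omega^\delta)\qquad\text{for all }j\ge\omega^C .
\]
Each iteration consists of $K$ state reconstructions and one convex model update.

\section{Case study: a spherical lens}\label{sec:case}
We now show that a weaker grading does not suffice. We build a weak lens that delays almost every ray passing through it by one period. Its edge is thin compared with $1/s$, yet it satisfies the Gevrey bounds.

\begin{theorem}\label{thm:sharp}
Let $\sigma>1$, $0<\varepsilon<\sigma-1$, $r_0\le\frac18$ and $r_1\ge\frac34$. Let $m^*=1$, with exact data from any set of incident directions. There is $s_0\ge0$ such that the following holds for all large $\omega$. If
\[
s_0\le s\le(\log\omega)^{\sigma-\varepsilon},\qquad 0<\lambda\le\omega^{-3}e^{s/4},
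\]
then there is an admissible segment $\M=\{1+ah:0\le a\le1\}$ on which $\phi$ has a local minimizer $m$ with $\|m-m^*\|_\infty\ge1/\omega$. If $r_0$ is sufficiently small, one can take $s_0=0$.
\end{theorem}

\begin{proof}
Write $L=\log\omega$, $s_1=1+s$ and $\ell=\nu/s_1$, where $0<\nu\le\frac12$ is a small constant to be chosen. Put $W=e^{s\psi}$, and let $W_0=e^{-3s/8}$ be its value at $|x|=\frac12$. Multiplicative constants $C,c$ do not depend on $\nu$ or $r_0$. Such dependence is absorbed in factors $L^C$ or $\omega^{o(1)}$.

\emph{Step 1: the lens.} Choose an integer $p$ so large that $p'=2p/(2p-1)$ satisfies $p'(1-\varepsilon/2)<1$. Define the entire functions
\[
g(\zeta)=\frac1{2\pi}\int_\R e^{i\zeta\xi-\xi^{2p}}d\xi,\qquad g_0(\zeta)=\int_0^\infty g(\zeta-t^2)\,dt .
\]
They are real on $\R$, and $\int_\R g=1$. Shifting the contour to $\operatorname{Im}\xi=\pm1$ gives, for real $\zeta$ and $\zeta'$,
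\begin{equation}\label{eq:g}
|g(\zeta+i\zeta')|\le Ce^{-|\zeta|+C|\zeta'|^{p'}},\qquad |g_0(\zeta+i\zeta')|\le C\min(1,e^{\zeta})\,e^{C|\zeta'|^{p'}} .
\end{equation}
Let $\kappa$ be a radial cutoff of Gevrey order less than $\sigma$, supported in $r_0<|x|<\frac34$ and equal to $1$ for $2r_0\le|x|\le\frac58$. Set
\[
f_0(x)=8\ell^{-1/2}g_0\big((\tfrac14-|x|^2)/\ell\big),\qquad f=\kappa f_0,\qquad h=f/\omega .
\]

To check admissibility, apply Cauchy's estimate with radius $\rho=L^{1-\sigma+\varepsilon/2}$. Since $(\rho/\ell)^{p'}=o(L)$, (\ref{eq:g}) gives $|\partial_\theta^jf_0|\le\omega^{o(1)}j!\,\rho^{-j}$ in $\Omega$. The inequality $Y^j\le j!\,e^Y$, with $Y=(2/\rho)^{1/(\sigma-1)}=o(L)$, gives $\rho^{-j}\le\omega^{o(1)}2^{-j}(j!)^{\sigma-1}$. The derivatives of $\kappa$ are bounded by a fixed multiple of $2^{-j}(j!)^\sigma$. By Leibniz' rule, $|\partial_\theta^jh|\le\omega^{-1+o(1)}(j!)^\sigma$, uniformly in $j$. So the segment is admissible. From (\ref{eq:g}) we also have
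\begin{equation}\label{eq:tail}
|f|+|\nabla f|+|\nabla^2f|\le L^C\exp\big(-(|x|^2-\tfrac14)_+/\ell\big).
\end{equation}
As $s\ell\le\frac12$, this decay dominates the growth of $W/W_0=\exp(s(|x|^2-\frac14)/2)$.

\emph{Step 2: the phase shift.} By rotational symmetry, all experiments contribute equally to $\phi$. We may therefore take one experiment, with $x=(y,t)\in\R^2\times\R$ and $u^*=e^{i\omega t}$. For any amplitude $b$,
\begin{equation}\label{eq:parax}
A(1+ah)(e^{i\omega t}b)=e^{i\omega t}(2i\omega\partial_tb+a\omega fb+\Delta b).
\end{equation}
Let $\Theta(y,t)=\frac12\int_{-\infty}^tf(y,t')\,dt'$ and $\Theta_\infty(y)=\Theta(y,\infty)$. Polar coordinates give $\int_\R g_0(\zeta-t^2)\,dt=\frac\pi2\int_{-\infty}^\zeta g$. Hence, for $|y|\ge2r_0$ and $\zeta=(\frac14-|y|^2)/\ell$,
\begin{equation}\label{eq:phase}
\Theta_\infty(y)=2\pi\,\mathbf 1_{\zeta>0}+O(e^{-|\zeta|})+O(\ell^{-1/2}e^{-1/(8\ell)}).
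\end{equation}
The last term accounts for the outer cutoff. For $|y|\ge\frac34$ we have $\Theta_\infty=0$. For $|y|\le2r_0$ we use $|e^{-i\Theta_\infty}-1|\le2$. Since $dy=\pi\ell\,|d\zeta|$ on radial functions, we obtain
\begin{equation}\label{eq:mismatch}
\int e^{s(|y|^2-1/4)}|e^{-i\Theta_\infty}-1|^2dy\le C(\ell+r_0^2e^{-s/8}).
\end{equation}

\emph{Step 3: a delay of one period is cheap.} Let $\chi(t)$ be a rescaled smooth step that rises from $0$ to $1$ within $|t|\le\frac12s_1^{-1/2}$. Put
\[
b=e^{i\Theta}\big(1+\chi(t)(e^{-i\Theta_\infty}-1)\big).
\]
Then $b=1$ near $\partial\Omega$, so $e^{i\omega t}b$ fits the data exactly. By (\ref{eq:parax}), its residual at $a=1$ is
\[
e^{i\omega t}\big(2i\omega\chi'e^{i\Theta}(e^{-i\Theta_\infty}-1)+\Delta b\big).
\]
Before the step $b=e^{i\Theta}$, and after it $b=e^{i(\Theta-\Theta_\infty)}$. In both regions $b(x)$ involves $f$ only at radii at least $|x|$. Within the step it involves radii at least $|y|$, and $st^2\le1$ there. So (\ref{eq:tail}) gives $|W\Delta b|\le L^CW_0$. Using (\ref{eq:mismatch}) and $\int\chi'^2e^{st^2}dt\le Cs_1^{1/2}$, we find
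\begin{equation}\label{eq:upper}
\phi(1+h)\le C\lambda\omega^2W_0^2s_1^{-1/2}\big(\nu+r_0^2s_1e^{-s/8}+L^C\omega^{-2}\big).
\end{equation}

\emph{Step 4: a delay of half a period is expensive.} Let $A=A(1+h/2)$, $u=u(1+h/2)$ and $z=u-u^*$. Comparing $u$ with $u^*$, and using $\lambda W_0\le\omega^{-3}$, gives
\[
\|Pz\|\le\sqrt\lambda\,\omega W_0L^C\le\omega^{-1/2}W_0^{1/2}L^C .
\]
Lemma~\ref{lem:state}(c) and (\ref{eq:tail}) then give $\|W^{1/2}z\|\le\omega^{1/2}W_0^{1/2}L^C$.

Let $\beta(y)=\beta_0(s_1(\frac14-|y|^2))$, where $\beta_0\ge0$ is a fixed bump function on $[\frac1{16},\frac18]$. Put $v=e^{i\omega t}e^{i\Theta/2}\beta$. By (\ref{eq:parax}), $|Av|\le L^C$. On the support of $v$ we have $W^{-2}\le CW_0^{-2}e^{-st^2}$, so
\[
\|W^{-1}v\|\le CW_0^{-1}s_1^{-3/4},\qquad |\langle z,Av\rangle|\le\omega^{1/2}L^C .
\]
The boundary terms in Green's formula are at most $\omega L^C\|Pz\|\le\omega^{1/2}L^C$. Since $Au=Az+\omega(\partial_t\Theta)u^*$, it follows that
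\[
\langle Au,v\rangle=2i\omega\int(e^{-i\Theta_\infty/2}-1)\beta\,dy+O(\omega^{1/2}L^C).
\]
On the support of $\beta$ we have $|y|>2r_0$ and $\zeta\ge1/(16\nu)$. For small $\nu$, (\ref{eq:phase}) gives $|\Theta_\infty-2\pi|\le1$ there. Thus $|\langle Au,v\rangle|\ge c\omega/s_1$, and the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:lower}
\phi(1+h/2)\ge\tfrac\lambda2\|WAu\|^2\ge c\lambda\omega^2W_0^2s_1^{-1/2}.
\end{equation}

\emph{Step 5: conclusion.} Fix $\nu$ small. The term $r_0^2s_1e^{-s/8}$ is small for $s\ge s_0$, and it is small for all $s\ge0$ if $r_0$ is small. Then (\ref{eq:upper}) and (\ref{eq:lower}) give $\phi(1+h)<\phi(1+h/2)$. A minimizer of $\phi(1+ah)$ over $\frac12\le a\le1$ therefore has $a>\frac12$, and it is a local minimizer on $\M$. Since $\Theta_\infty\ge2\pi-1$ somewhere, $\|f\|_\infty\ge2$. Hence $\|ah\|_\infty\ge1/\omega$.
\end{proof}

At $s=(\log\omega)^{\sigma-\varepsilon}$, the restriction on $\lambda$ admits every fixed power of $\omega$. So the exponent $\sigma$ in Theorem~\ref{thm:main} cannot be lowered for any $\lambda$ in the range of that theorem.

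\section{Discussion}\label{sec:disc}
The results are asymptotic in $\omega$, and the constants are not explicit. We have not studied discretization, the conditioning of the graded system or the cost of the model update. The convergence rate is proved for the alternating algorithm. For other descent methods, Theorem~\ref{thm:main} only locates the stationary points.

The grading has a price in sensitivity to noise. Our bound on the amplification grows exponentially with depth and reaches $\exp(C(\log\omega)^\sigma)$, which is more than polynomial. Increasing $\lambda$ at fixed $s$ moves the depth at which the PDE is enforced downwards. It is an open question whether such a continuation tolerates noise that is only polynomially small.

The proof uses the Herglotz condition for the trial models as well as for the true one. It needs three dimensions in Theorem~\ref{thm:vasy}, and it needs the known centre because $\nabla\psi$ vanishes there. Theorem~\ref{thm:sharp} concerns a segment of models. We do not claim that its local minimizer remains one in the largest admissible set.

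\section{Conclusions}\label{sec:concl}
For Gevrey-smooth Herglotz media in three dimensions, known near the centre and the surface and observed with full aperture at high frequency, a depth-dependent penalty parameter makes wavefield reconstruction inversion globally convergent. The limiting accuracy is set by the amplified noise and by a term smaller than any power of the wavelength. In this setting the robustness sought in \cite{vLH16} is governed by the rate at which the penalty decays with depth, and the rate needed to cover all admissible model sets is $(\log\omega)^{\sigma+o(1)}$.

\begin{thebibliography}{99}
\bibitem{vLH13} T. van Leeuwen and F.J. Herrmann. Mitigating local minima in full-waveform inversion by expanding the search space. \emph{Geophys. J. Int.} 195, 2013.
\bibitem{vLH16} T. van Leeuwen and F.J. Herrmann. A penalty method for PDE-constrained optimization in inverse problems. \emph{Inverse Problems} 32, 015007, 2016. arXiv:1504.02249.
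\bibitem{Symes} W.W. Symes. Wavefield reconstruction inversion: an example. arXiv:2003.14181, 2020.
\bibitem{vLY} T. van Leeuwen and Y. Yang. An analysis of constraint-relaxation in PDE-based inverse problems. arXiv:2403.15292, 2024.
\bibitem{HNS} G. Huang, R. Nammour and W.W. Symes. Volume source-based extended waveform inversion. \emph{Geophysics} 83, 2018.
\bibitem{Rizzuti} G. Rizzuti, M. Louboutin, R. Wang and F.J. Herrmann. A dual formulation of wavefield reconstruction inversion for large-scale seismic inversion. arXiv:2010.09033, 2020.
\bibitem{SCM} W.W. Symes, H. Chen and S.E. Minkoff. Solution of an acoustic transmission inverse problem by extended inversion. arXiv:2201.08891, 2022.
\bibitem{KI} M.V. Klibanov and O.V. Ioussoupova. Uniform strict convexity of a cost functional for three-dimensional inverse scattering problem. \emph{SIAM J. Math. Anal.} 26, 1995.
\bibitem{BBE} L. Baudouin, M. de Buhan and S. Ervedoza. Convergent algorithm based on Carleman estimates for the recovery of a potential in the wave equation. \emph{SIAM J. Numer. Anal.} 55, 2017.
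\bibitem{KK} M.V. Klibanov and A.E. Kolesov. Convexification of a 3-D coefficient inverse scattering problem. arXiv:1801.04404, 2018.
\bibitem{MSS} S. Ma, S.K. Sahoo and M. Salo. The anisotropic Calder\'on problem at large fixed frequency on manifolds with invertible ray transform. \emph{J. London Math. Soc.}, 2024.
\bibitem{WL} Y. Wang and D. Liao. Stability of the inverse medium problem at a single high frequency in the presence of caustics. arXiv:2612.42540.
\bibitem{UV} G. Uhlmann and A. Vasy. The inverse problem for the local geodesic ray transform. \emph{Invent. Math.} 205, 2016.
\bibitem{Vasy} A. Vasy. A semiclassical approach to geometric X-ray transforms in the presence of convexity. arXiv:2012.14307, 2020.
\bibitem{Kol} A.N. Kolmogorov. On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval. \emph{Amer. Math. Soc. Transl.} 4, 1949.
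\bibitem{GPS} I.G. Graham, O.R. Pembery and E.A. Spence. The Helmholtz equation in heterogeneous media: a priori bounds, well-posedness, and resonances. \emph{J. Differential Equations} 266, 2019.
\bibitem{DLMF} F.W.J. Olver et al., editors. \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.
\bibitem{NP} Yu. Nesterov and B.T. Polyak. Cubic regularization of Newton method and its global performance. \emph{Math. Program.} 108, 2006.
\end{thebibliography}

\end{document}
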